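\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{cite}
\usepackage{xspace}

\newcommand{\reach}{\textsc{NNReach}\xspace}
\newcommand{\conv}{\textup{\textsc{ConvReach}}}
\newcommand{\adv}{\textup{\textsc{Adv}}}
\newcommand{\subsetsum}{\textsc{SubsetSum}\xspace}
\newcommand{\shiftg}{\textup{\textsc{shift}}}
\newcommand{\splitg}{\textup{\textsc{split}}}
\newcommand{\mergeg}{\textup{\textsc{merge}}}
\newcommand{\choiceg}{\textup{\textsc{choice}}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\ReLU}{\mathop{\mathit{ReLU}}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}
\title{Reachability Is NP-Complete Even for a Fixed Convolutional Layer with Ten Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reachability for a Fixed Convolutional Layer}
\institute{}
\maketitle

\begin{abstract}
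We study exact reachability for neural networks that consist of a single one-dimensional convolutional ReLU layer, applied to an input of arbitrary length, followed by averaging. We exhibit one such layer, with ten integer parameters, for which the following is NP-complete: given a sequence of integers between $0$ and $60$, can a real perturbation of at most $1$ per entry bring the output down to a fixed threshold? We then classify all shapes of this architecture. For fixed kernel size $k$, a fixed number $C$ of channels and interval specifications, reachability is in P if $k=1$, $C=1$ or $k=C=2$. In every other case it is NP-complete already for one fixed layer. Hence ten parameters are the minimum for this architecture, unless P${}={}$NP.
\end{abstract}

\section{Introduction}

Many safety properties of a neural network (NN) say that no admissible input produces a forbidden output. Refuting such a property is the reachability problem \reach. Its NP-completeness for ReLU networks goes back to Katz et al.\ \cite{Katz17}. S\"alzer and Lange \cite{SL21,SL22} corrected the proof and asked how simple a network can be before the lower bound is lost. They showed that one hidden layer with one output is enough and, in a separate construction with eight layers, that three values for weights and biases are enough. Among the questions they left open are whether a single hidden layer stays hard if every ReLU node has two inputs, and whether fixing some structural parameter makes the problem tractable.

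The first question, taken alone, is answered by cuts. The maximum of $\sum_{\{i,j\}\in E}|x_i-x_j|$ over the unit cube is the size of a maximum cut, and each summand takes two ReLU nodes. Froese, Grillo and Skutella \cite{FGS25} use a cut problem to prove hardness for one hidden layer on every input set with non-empty interior. Later work bounds other resources. Froese et al.\ \cite{FGHS26} prove W[1]-hardness in the input dimension for one hidden layer. Bournez et al.\ prove NP-completeness for deep networks of width four \cite{BCCW26}, even if the network repeats one fixed block, obtained from a universal Turing machine \cite{BCW26}. Each of these reductions either uses unbounded depth or writes the instance into the wiring or the weights.

We remove all three resources at once. Our networks have one hidden layer, each ReLU node sees only $k$ consecutive inputs, and the same $C$ nodes are used at every position. This is a convolutional layer with \emph{kernel size} $k$ and $C$ \emph{channels}, followed by global average pooling. Such a network averages a function $h\colon\Real^k\to\Real$, which we call its \emph{filter}, over all windows of the input. Over any fixed finite input domain, its output can be minimised by a single left-to-right pass of dynamic programming. One might therefore expect that at least each fixed filter is easy to verify.

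In Sec.~\ref{sec:hard} we show that this fails over the reals. Reachability is NP-complete for each of the two filters
\begin{align*}
h_{2,3}(u,v) &= 3\ReLU(3u+2v-120)+2\ReLU(180-2u-3v)\\
&\qquad -5\ReLU(u+v-60),\\
h_{3,2}(u,v,w) &= 13\ReLU(48-2u+3v-2w)-5\ReLU(24-u+v-w).
\end{align*}
The specifications hide nothing either. The output is compared with a fixed constant, and the valid inputs form a ball of radius $1$ in the maximum norm around a word over $\{0,\dots,60\}$. This word is the whole instance. In particular, local robustness is coNP-complete for these two fixed classifiers.

In Sec.~\ref{sec:easy} we show that neither filter can be made smaller, unless P${}={}$NP. For interval specifications, reachability is in P if $k=1$, if $C=1$ and $k$ is fixed, and if $k=C=2$. This settles every pair $(k,C)$. For kernel size two and a fixed number of channels, we also show that the problem is in P without biases, or if all non-zero weights have the same absolute value. Our lower bounds concern exact verification, and necessarily so: for a fixed filter, the minimum over such a ball can be approximated up to an additive error $\epsilon$ in time polynomial in the input length and $1/\epsilon$.

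The closest lower bounds that we know come from sparse optimisation and from dynamical systems. Passing the partial sums of a \subsetsum instance along a chain of real variables is a standard device; see Bienstock and Mu\~noz \cite{BM18} and Bazille et al.\ \cite{BBGP18}. Del Pia and Khajavirad \cite{DPK26} recently showed that minimising a quartic polynomial over a box is strongly NP-hard when only consecutive variables interact, whereas the quadratic case is polynomial. In these constructions the functions that link the variables depend on the instance. We also pass partial sums along a chain. The new difficulty is that all links are the same, are built from two or three ReLU channels, and can only be influenced through finitely many intervals of equal length.

Sec.~\ref{sec:conclusion} lists some questions that remain open.

\section{Preliminaries}
\label{sec:prelim}

We write $t^+=\ReLU(t)=\max(0,t)$ and $t^-=(-t)^+$, so that $t=t^+-t^-$ and $|t|=t^++t^-$. Rational numbers are encoded in binary.

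\begin{definition}
A \emph{filter} with \emph{kernel size} $k\ge1$ and $C\ge1$ \emph{channels} is a function
\[
h(u_1,\dots,u_k)=\sum_{j=1}^{C}v_j\cdot\ReLU\Bigl(b_j+\sum_{t=1}^{k}w_{jt}u_t\Bigr),
\]
given by $C(k+2)$ rational \emph{parameters}: the \emph{weights} $w_{jt}$, the \emph{biases} $b_j$ and the \emph{output weights} $v_j$. Channel $j$ is \emph{positive} if $v_j>0$, and the argument of its ReLU is its \emph{pre-activation}. On an input $\boldsymbol{x}\in\Real^n$ of any length $n\ge k$, the \emph{convolutional network} $N_h$ computes
\[
N_h(\boldsymbol{x})=\frac{1}{n-k+1}\sum_{i=1}^{n-k+1}h(x_i,\dots,x_{i+k-1}).
\]
\end{definition}

Thus the convolution has stride one and no padding. For each $n$, the network $N_h$ is an ordinary NN with one hidden layer and one output; see Fig.~\ref{fig:net}.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\node[circle,draw,inner sep=2pt] (y) at (4,2.2) {};
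\foreach \i in {1,...,5}
  {\node[circle,draw,inner sep=2pt,label=below:$x_{\i}$] (x\i) at (2*\i-2,0) {};}
\foreach \i/\j in {1/2,2/3,3/4,4/5}
  {\foreach \c in {1,2,3}
    {\node[circle,fill,inner sep=2pt] (v) at (2*\i-2+0.5*\c,1) {};
     \draw (x\i)--(v); \draw (x\j)--(v); \draw (v)--(y);}}
\end{tikzpicture}
\caption{A convolutional network with kernel size two and three channels on five inputs. The ReLU nodes are drawn in black. All four groups of them carry the same parameters.}
\label{fig:net}
\end{figure}

Following \cite{SL21}, a specification is \emph{simple} if it is a conjunction of non-strict rational inequalities in one variable each. It confines every variable to a closed interval, possibly an unbounded one.

\begin{definition}
The problem $\conv(k,C)$ takes a filter $h$ with kernel size $k$ and $C$ channels, a length $n\ge k$ in unary, and simple specifications $\varphi_{\mathrm{in}}$ and $\varphi_{\mathrm{out}}$. It asks whether some $\boldsymbol{x}\in\Real^n$ satisfies $\varphi_{\mathrm{in}}(\boldsymbol{x})$ and $\varphi_{\mathrm{out}}(N_h(\boldsymbol{x}))$.
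\end{definition}

We prove upper bounds for this problem, and lower bounds for the following special case. Let $\Sigma=\{0,1,\dots,60\}$.

\begin{definition}
Fix a filter $h$ with kernel size $k$ and a rational number $\theta$. The problem $\adv(h,\theta)$ takes a word $\boldsymbol{z}\in\Sigma^n$ with $n\ge k$. It asks whether some $\boldsymbol{x}\in\Real^n$ satisfies $\|\boldsymbol{x}-\boldsymbol{z}\|_\infty\le1$ and $N_h(\boldsymbol{x})\le\theta$.
\end{definition}

Both problems are fragments of \reach, which allows arbitrary ReLU networks and arbitrary conjunctions of linear inequalities. We use two facts about \reach: it belongs to NP \cite[Thm.~3.3]{SL22}, and every positive instance has a rational solution of size polynomial in that of the instance \cite[Cor.~3.4]{SL22}.

\section{Reachability Is NP-Complete for a Fixed Filter}
\label{sec:hard}

The reduction has two stages. We first show that it is NP-hard to decide whether two fixed affine maps can guide a real number through a given sequence of intervals. We then show that each of our two filters reaches its threshold precisely on the sequences of numbers produced in this way.

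\subsection{Runs of Two Affine Maps}

Throughout this section, let
\[
f(x)=60-\tfrac32x\qquad\text{and}\qquad g(x)=60-\tfrac23x .
\]
The first map expands and the second contracts. Their compositions are translations:
\begin{equation}
g(f(x))=x+20,\qquad f(g(x))=x-30. \label{eq:transl}
\end{equation}

\begin{definition}
We write $x\to y$ if $x\ge0$ and $y\in\{f(x),g(x)\}$. A \emph{run} on a word $w=(z_1,\dots,z_n)$ over $\Sigma$ is a sequence $x_0\to x_1\to\dots\to x_n$ with $|x_i-z_i|\le1$ for $1\le i\le n$. By $w[x]$ we denote the set of last elements of runs on $w$ that start in $x_0=x$.
\end{definition}

For a concatenation, $(ww')[x]$ is the union of the sets $w'[y]$ with $y\in w[x]$. So words can serve as gadgets. Away from $0$, a single letter dictates which map is used.

\begin{lemma}
\label{lem:force}
Let $x\ge3$, $\phi\in\{f,g\}$ and $z\in\Sigma$ with $|\phi(x)-z|\le1$. Then $z[x]=\{\phi(x)\}$.
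\end{lemma}
\begin{proof}
We have $g(x)-f(x)=\frac56x>2$, so the interval $[z-1,z+1]$ cannot contain both values. \qed
\end{proof}

We need translations that are far finer than those in (\ref{eq:transl}). They are obtained by contracting many times and then expanding equally often, with coarse translations in between. The coarse translations are found like the digits of a number in base $3/2$, cf.\ \cite{AFS08}. Let
\[
R=[5,55)\qquad\text{and}\qquad D_e=\{10a/2^e\mid a\in\Int\}\quad\text{for integers }e\ge0 .
\]

\begin{lemma}
\label{lem:route}
Given $p,p'\in R\cap D_e$, one can compute in time polynomial in $e$ a sequence $\phi_1,\dots,\phi_L\in\{f,g\}$ with $L\le18e+8$ such that the maps $\Phi_i=\phi_i\circ\dots\circ\phi_1$, with $\Phi_0$ the identity, have the following properties.
\begin{enumerate}
\item $\Phi_L(x)=x-p+p'$ for all $x$.
\item For all $i$, the point $\Phi_i(p)$ lies in $R$, and the slope of $\Phi_i$ has absolute value at most $\frac32$.
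\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{rotation} at a point $q\in R$ consists of two maps. If $q<35$, it applies $f$ and then $g$, which leads via $f(q)\in(7,53)$ to $q+20$. If $q\ge35$, it applies $g$ and then $f$, which leads via $g(q)\in(23,37)$ to $q-30$. So a rotation stays in $R$ and adds $20$ modulo $50$. Its slope is $-\frac32$ or $-\frac23$ after the first map and $1$ after the second. At most four rotations lead from $q$ to any point of $R$ that is congruent to $q$ modulo $10$. This proves the case $e=0$.

Now let $e\ge1$. The interval $[10,40)$ contains three points that are congruent to $p$ modulo $10$. They have the form $10(a+j2^e)/2^e$ with $a\in\Int$ and $j=0,1,2$. One of the three integers $a+j2^e$ is divisible by $3$. The corresponding point $q$ satisfies $\frac23q\in D_{e-1}$. Choose $q'\in[10,40)$ for $p'$ in the same way. Then both
\[
g(q)=60-\tfrac23q\in(33,54)\qquad\text{and}\qquad f^{-1}(q')=40-\tfrac23q'\in(13,34)
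\]
lie in $R\cap D_{e-1}$. We rotate from $p$ to $q$, apply $g$, use the induction hypothesis to move from $g(q)$ to $f^{-1}(q')$, apply $f$, and rotate from $q'$ to $p'$.

This adds at most $18$ maps and stays in $R$. The composition sends $p$ to $p'$ and has slope $(-\frac23)\cdot1\cdot(-\frac32)=1$. The slopes of the prefixes are bounded in absolute value by $\frac32$ during the outer rotations, and by $\frac23\cdot\frac32$ in between. \qed
\end{proof}

Since the slopes stay bounded, one word can make a whole interval follow the point $p$.

\begin{lemma}
\label{lem:shift}
Let $J\subseteq[6,54]$ be a fixed closed interval of length at most $\frac58$. Given $e\ge8$ and $\tau\in D_e$ with $J+\tau\subseteq[0,2]$, one can compute in time polynomial in $e$ a word $\shiftg_{J,\tau}$ over $\Sigma$ such that
\[
\shiftg_{J,\tau}[x]=\{x+\tau\}\qquad\text{for all }x\in J .
\]
It has length $O(e)$, and its last letter is $0$, $1$ or $2$.
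\end{lemma}
\begin{proof}
The points $p$ with $J\subseteq[p-\frac13,p+\frac13]$ form an interval of length at least $\frac23-\frac58=\frac1{24}>10/2^8$. So we can choose such a $p$ in $D_8\subseteq D_e$. Then $p\in R$ and $p+\tau\in[-\frac13,\frac73]$.

Apply Lem.~\ref{lem:route} to $p$ and $p'=p+\tau+30$, and append first $g$ and then $f$ to the sequence. Call the resulting prefix compositions $\Phi_0,\dots,\Phi_L$ again. By (\ref{eq:transl}) we have $\Phi_L(x)=x+\tau$. All slopes are still bounded by $\frac32$ in absolute value. Since $g(p')\in(38,41)$, we have $\Phi_i(p)\in R$ for all $i<L$.

Let $z_i$ be an integer nearest to $\Phi_i(p)$, and let $\shiftg_{J,\tau}=(z_1,\dots,z_L)$. All letters belong to $\Sigma$, and $z_L\in\{0,1,2\}$. For $x\in J$ we have $|\Phi_i(x)-\Phi_i(p)|\le\frac32\cdot\frac13=\frac12$. Hence $\Phi_{i-1}(x)\ge3$ and $|\Phi_i(x)-z_i|\le1$ for $1\le i\le L$. By Lem.~\ref{lem:force}, the values $\Phi_i(x)$ form the unique run from $x$. \qed
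\end{proof}

Near $0$ the values of $f$ and $g$ are close, and a run can branch. We use this in the two words
\[
\splitg=(59,21)\qquad\text{and}\qquad\mergeg=(60,21,30,17).
\]

\begin{lemma}
\label{lem:splitmerge}
For $0\le x\le\frac43$ and $y\ge0$ we have
\begin{align*}
\splitg[x]&=\{20+x,\ 20+\tfrac49x\},\\
\mergeg[y]&=\{15+u\mid u\in\{y,\tfrac94y\}\text{ and }1\le u\le\tfrac32\}.
\end{align*}
\end{lemma}
\begin{proof}
The successors of $x$ are the numbers $60-d$ with $d\in\{\frac32x,\frac23x\}\subseteq[0,2]$. The letter $59$ admits both. By Lem.~\ref{lem:force}, the letter $21$ then forces the value $g(60-d)=20+\frac23d$. This gives the first claim.

The successors of $y$ are the numbers $60-d$ with $d\in\{\frac23y,\frac32y\}$. The letter $60$ admits those with $d\le1$. The letter $21$ then forces $20+\frac23d$, and the letter $30$ forces $f(20+\frac23d)=30-d$. The successors of $30-d$ are $15+\frac32d$ and $40+\frac23d$. The letter $17$ rejects the second, and it admits the first exactly if $d\ge\frac23$. The second claim follows with $u=\frac32d$. \qed
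\end{proof}

So $\splitg$ optionally scales by $\frac49$, and $\mergeg$ can be used to undo this scaling on exactly the branch where it took place. A translation between the two then has a different effect on each branch. Let $J_1=[20+\frac49,\,21+\frac1{16}]$ and $J_2=[16,\,16+\frac1{16}]$. Their lengths are $\frac{89}{144}<\frac58$ and $\frac1{16}$. For $e\ge8$ and $t,s\in D_e\cap[0,\frac1{16}]$ we define the concatenation
\[
\choiceg_{t,s}=\splitg\cdot\shiftg_{J_1,\,t-20}\cdot\mergeg\cdot\shiftg_{J_2,\,-15-t-s}.
\]
Both translations lie in $D_e$ and move their interval into $[0,2]$, so Lem.~\ref{lem:shift} applies.

\begin{lemma}
\label{lem:choice}
If $x\ge1$ and $x+\frac94t\le\frac{17}{16}$, then $\choiceg_{t,s}[x]=\{x-s,\ x+\frac54t-s\}$.
\end{lemma}
\begin{proof}
After $\splitg$ the possible values are $20+x$ and $20+\frac49x$. Both lie in $J_1$, so the first shift turns them into
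\[
y_1=x+t\qquad\text{and}\qquad y_2=\tfrac49\bigl(x+\tfrac94t\bigr).
\]
The numbers $y_1$ and $\frac94y_2$ lie in $[1,\frac{17}{16}]$, whereas $\frac94y_1>\frac32$ and $y_2<1$. Hence $\mergeg$ yields exactly $15+x+t$ and $15+x+\frac94t$. Both lie in $J_2$, and the second shift subtracts $15+t+s$. \qed
\end{proof}

\begin{theorem}
\label{thm:runs}
It is NP-hard to decide, given a word $w$ over $\Sigma$ with last letter $0$, whether $1\in w[1]$.
\end{theorem}
\begin{proof}
We reduce from \subsetsum \cite{GJ79}: given positive integers $a_1,\dots,a_m$ and $b\le S:=\sum_ja_j$, is there a set $I\subseteq\{1,\dots,m\}$ with $\sum_{j\in I}a_j=b$? Let $e$ be the least integer with $2^e\ge360S$, and put
\[
t_j=\frac{10a_j}{2^e},\qquad \eta=\frac54\cdot\frac{10}{2^e},\qquad s=\eta b .
\]
Then $e\ge9$ and $\frac94\sum_jt_j\le\frac1{16}$. In particular, $s$ and all $t_j$ lie in $D_{e+2}\cap[0,\frac1{16}]$. The word
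\[
w=\choiceg_{t_1,0}\cdots\choiceg_{t_{m-1},0}\cdot\choiceg_{t_m,s}
\]
has length $O(me)$ and can be computed in polynomial time.

Start in $1$. By induction on $j$, the possible values before the $j$-th gadget are the numbers $x=1+\frac54\sum_{i\in I}t_i$ with $I\subseteq\{1,\dots,j-1\}$. Indeed, each of them satisfies $x\ge1$ and $x+\frac94t_j\le\frac{17}{16}$, so Lem.~\ref{lem:choice} applies. After the last gadget we get
\[
w[1]=\Bigl\{1+\eta\Bigl(\sum_{j\in I}a_j-b\Bigr)\Bigm| I\subseteq\{1,\dots,m\}\Bigr\}.
\]
Hence $1\in w[1]$ if and only if the instance is positive. Finally, the last letter of $w$ is $0$, $1$ or $2$. Each of these admits the value $1$, so replacing it by $0$ does not affect whether $1\in w[1]$. \qed
\end{proof}

\subsection{Kernel Size Two and Three Channels}

The relation $\to$ consists of two rays with a common endpoint, so it can be written as a complementarity condition. Let
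\[
\alpha(x,y)=3x+2y-120\qquad\text{and}\qquad\beta(x,y)=180-2x-3y .
\]
We have $\alpha=0$ exactly if $y=f(x)$, and then $\beta=\frac52x$. We have $\beta=0$ exactly if $y=g(x)$, and then $\alpha=\frac53x$. Therefore
\begin{equation}
x\to y\quad\Longleftrightarrow\quad\min\bigl(\alpha(x,y),\beta(x,y)\bigr)=0. \label{eq:compl}
\end{equation}
The filter $h_{2,3}$ penalises violations of this condition up to an affine term. No channel is needed to remove that term, because it telescopes along the input.

\begin{lemma}
\label{lem:penalty}
For all $x,y\in\Real$ we have $h_{2,3}(x,y)\ge120+2(x-y)$, with equality if and only if $x\to y$.
\end{lemma}
\begin{proof}
Write $a=\alpha(x,y)$ and $b=\beta(x,y)$. Then $a+b=60+x-y$ and $a-b=5(x+y-60)$. So $h_{2,3}(x,y)=3a^++2b^+-(a-b)^+$, and
\[
h_{2,3}(x,y)-2(a+b)=\bigl(a^++b^--(a-b)^+\bigr)+2a^-+b^- .
\]
The bracket is non-negative because $\ReLU$ is subadditive. The other two terms vanish exactly if $a,b\ge0$, and in that case the bracket equals $\min(a,b)$. Now use (\ref{eq:compl}). \qed
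\end{proof}

\begin{theorem}
\label{thm:23}
$\adv(h_{2,3},120)$ is NP-complete.
\end{theorem}
\begin{proof}
Membership in NP is inherited from \reach. Let $w=(z_1,\dots,z_n)$ with $z_n=0$ be an instance of the problem in Thm.~\ref{thm:runs}, and let $\boldsymbol{z}=(2,z_1,\dots,z_n)$. Every $\boldsymbol{x}=(x_0,\dots,x_n)$ with $\|\boldsymbol{x}-\boldsymbol{z}\|_\infty\le1$ satisfies $x_0\ge1\ge x_n$. By Lem.~\ref{lem:penalty},
\[
N_{h_{2,3}}(\boldsymbol{x})\ \ge\ 120+\frac{2(x_0-x_n)}{n}\ \ge\ 120 .
\]
The first inequality is tight exactly if $x_0\to x_1\to\dots\to x_n$, and the second exactly if $x_0=x_n=1$. So $\boldsymbol{z}$ is a positive instance if and only if $1\in w[1]$. \qed
\end{proof}

For general NN, this combines several of the restrictions discussed in \cite{SL21} and adds bounded pathwidth.

\begin{corollary}
\reach is NP-complete for simple specifications and NN that have all of the following properties: one output, one hidden layer, only ReLU nodes with two inputs in this layer, parameters from a fixed finite set, and an underlying graph of pathwidth at most three.
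\end{corollary}
\begin{proof}
In the proof of Thm.~\ref{thm:23}, replace the average by the sum and the threshold by $120n$. For a path decomposition, list the hidden nodes from left to right. Put each of them into a bag with its two inputs and the output node. \qed
\end{proof}

\subsection{Kernel Size Three and Two Channels}

The filter $h_{3,2}$ has only one positive channel. We spend three input positions on each step of a run, so that this channel plays three roles: it evaluates $\alpha$, it evaluates $\beta$, and it hands the result to the next step. One of the three positions should hold the constant $24$. A ball cannot prescribe this, so we place $24$ at the end of the allowed interval and show that every deviation is penalised.

\begin{theorem}
\label{thm:32}
$\adv(h_{3,2},240)$ is NP-complete.
\end{theorem}
\begin{proof}
Again, only hardness needs a proof. Given $w=(z_1,\dots,z_n)$ with $z_n=0$, put $z_0=2$ and consider the following word of length $3n+2$ over $\Sigma$:
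\[
\boldsymbol{z}=(23,\,z_0,\quad 60-z_1,\,23,\,z_1,\quad\dots,\quad 60-z_n,\,23,\,z_n).
\]
The points of the ball of radius $1$ around it are the vectors
\[
\boldsymbol{u}=(24-p_0,\,x_0,\quad 60-y_1,\,24-p_1,\,x_1,\quad\dots,\quad 60-y_n,\,24-p_n,\,x_n)
\]
with $p_i\in[0,2]$ and $x_i,y_i\in[z_i-1,z_i+1]$. There are three windows for each $i\in\{1,\dots,n\}$, namely
\[
(24-p_{i-1},\,x_{i-1},\,60-y_i),\quad(x_{i-1},\,60-y_i,\,24-p_i),\quad(60-y_i,\,24-p_i,\,x_i).
\]
Fix $i$, and let $H_i$ be the sum of $h_{3,2}$ over these windows. The pre-activations of the first channel are, in this order,
\[
a=\alpha(x_{i-1},y_i)+2p_{i-1},\qquad b=\beta(x_{i-1},y_i)+2p_i,\qquad c=2(y_i-x_i)-3p_i .
\]
With $d=x_{i-1}+y_i-60$, those of the second channel are
\[
d+p_{i-1},\qquad -d+p_i,\qquad y_i-x_i-12-p_i .
\]
The last one is negative, since $|y_i-x_i|\le2$. From $a-b=5d+2p_{i-1}-2p_i$ we get
\[
5(d+p_{i-1})=a-b+3p_{i-1}+2p_i,\qquad 5(-d+p_i)=b-a+2p_{i-1}+3p_i .
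\]
By subadditivity of $\ReLU$ it follows that
\begin{equation}
H_i\ \ge\ 13(a^++b^++c^+)-|a-b|-5(p_{i-1}+p_i), \label{eq:block}
\end{equation}
with equality if $p_{i-1}=p_i=0$.

We rewrite the right-hand side. For $t\in\{a,b\}$ we use $13t^+=12t+|t|+11t^-$, and for $c$ we use $13c^+=6c+7c^++6c^-$. The linear parts add up to
\[
12(a+b)+6c=720+12(x_{i-1}-x_i)+24p_{i-1}+6p_i .
\]
So (\ref{eq:block}) becomes $H_i\ge720+12(x_{i-1}-x_i)+E_i$, where
\[
E_i=19p_{i-1}+p_i+7c^++6c^-+11(a^-+b^-)+\bigl(|a|+|b|-|a-b|\bigr).
\]
Every summand of $E_i$ is non-negative, and for $a,b\ge0$ the last bracket equals $2\min(a,b)$. Hence $E_i=0$ if and only if $p_{i-1}=p_i=c=\min(a,b)=0$. By (\ref{eq:compl}), this is equivalent to $p_{i-1}=p_i=0$, $y_i=x_i$ and $x_{i-1}\to x_i$. Averaging over all $3n$ windows gives
\[
N_{h_{3,2}}(\boldsymbol{u})\ \ge\ 240+\frac{1}{3n}\Bigl(12(x_0-x_n)+\sum_{i=1}^nE_i\Bigr),
\]
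with equality if all $p_i$ vanish.

Recall that $x_0\ge1\ge x_n$. If $N_{h_{3,2}}(\boldsymbol{u})\le240$, then $x_0=x_n=1$ and all $E_i$ vanish. So $x_0,\dots,x_n$ is a run which shows $1\in w[1]$. Conversely, given such a run, we set $p_i=0$ and $y_i=x_i$ and obtain a point of the ball with output $240$. The claim follows from Thm.~\ref{thm:runs}. \qed
\end{proof}

In both reductions, the centre of the ball has $x_0-x_n=2$, so its output is strictly above the threshold. The negative instances are therefore exactly those in which the whole ball lies on the same side of the threshold as its centre.

\begin{corollary}
Let $(h,\theta)$ be $(h_{2,3},120)$ or $(h_{3,2},240)$, and classify inputs by whether $N_h(\boldsymbol{x})>\theta$. It is coNP-complete to decide whether this classifier is constant on the closed maximum-norm ball of radius $1$ around a given word over $\Sigma$.
\end{corollary}

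\section{Simpler Filters Make Reachability Tractable}
\label{sec:easy}

We now allow the filter to be part of the instance, and the specifications to be arbitrary simple ones. By the bound on solutions quoted in Sec.~\ref{sec:prelim}, we may add lower and upper bounds of polynomial size for every input. Unsatisfiable specifications are recognised at once. So we may assume that the valid inputs form a non-empty compact box $B=\prod_{i=1}^n[l_i,r_i]$.

By continuity, $N_h(B)$ is the interval between the minimum and the maximum of $N_h$ on $B$. All classes of filters considered below are closed under replacing $h$ by $-h$. It therefore suffices to compute the minimum. We use two standard observations.

\begin{lemma}
\label{lem:dp}
Let $k$ be fixed. Given a filter $h$ with kernel size $k$ and non-empty finite sets $V_1,\dots,V_n$ of rationals, the minimum of $N_h$ on $V_1\times\dots\times V_n$ can be computed in polynomial time.
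\end{lemma}
\begin{proof}
Form a layered graph whose $i$-th layer is $V_i\times\dots\times V_{i+k-1}$, for $1\le i\le n-k+1$. Give each tuple its value under $h$ as a cost. Draw an arc from a tuple to each tuple of the next layer that agrees with it on their common positions. A cheapest path from the first to the last layer gives the minimum. \qed
\end{proof}

\begin{lemma}
\label{lem:vertex}
The minimum of $N_h$ on $B$ is attained at a point that solves $n$ linearly independent equations of the following kinds: $x_i=l_i$, or $x_i=r_i$, or the pre-activation of a positive channel is zero on some window.
\end{lemma}
\begin{proof}
Take a minimiser. For each positive channel and each window, require the pre-activation to be non-negative if it is so at this minimiser, and non-positive otherwise. This defines a polytope $P\subseteq B$ that contains the minimiser. On $P$ the positive channels contribute affine functions, and all other channels contribute concave functions. Hence $N_h$ is concave on $P$ and attains its minimum at a vertex. At a vertex, $n$ linearly independent constraints of $P$ are tight. \qed
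\end{proof}

\subsection{Filters of a Small Shape}

For kernel size two, the solutions in Lem.~\ref{lem:vertex} can be described explicitly. Each positive channel $j$ gives an equation $b_j+w_{j1}u+w_{j2}v=0$. If both weights are non-zero, it has the form $v=\lambda_j(u)$ for an invertible affine map $\lambda_j$, which we call a \emph{link}. We call the following numbers \emph{seeds}:
\begin{itemize}
\item the bounds $l_i$ and $r_i$,
\item the solutions of those channel equations that involve exactly one variable,
\item the coordinates of the common solution of any two linearly independent channel equations.
\end{itemize}
There are $O(n+C^2)$ seeds, and they can be computed in polynomial time.

\begin{lemma}
\label{lem:seeds}
If $k=2$, then $N_h$ has a minimiser on $B$ in which every coordinate is obtained from a seed by fewer than $n$ applications of links and their inverses.
\end{lemma}
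\begin{proof}
Take the point and the system of equations from Lem.~\ref{lem:vertex}. Cut the sequence of variables between $x_i$ and $x_{i+1}$ whenever no equation of the system involves both. Every equation then belongs to one of the resulting blocks. As the system is non-singular, a block with $m$ variables has exactly $m$ equations.

Choose $m-1$ of these, one for each pair of neighbours in the block. They are given by links. The remaining equation either involves a single variable, or it is a second, independent equation on a pair of neighbours. In both cases some variable of the block equals a seed. The others are obtained from it along the chosen links. \qed
\end{proof}

\begin{theorem}
\label{thm:dichotomy}
Fix $k,C\ge1$. If $k=1$, $C=1$ or $k=C=2$, then $\conv(k,C)$ is in P. Otherwise it is NP-complete, and there are a filter $h$ with kernel size $k$ and $C$ channels and an integer $\theta$ such that already $\adv(h,\theta)$ is NP-complete.
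\end{theorem}
\begin{proof}
If all channels are positive, then the minimum is the optimum of a linear program: replace each ReLU node by a variable that is at least $0$ and at least its pre-activation. So in the three tractable cases we may assume that some channel is not positive. We give polynomially many candidates for each coordinate of a minimiser. Then we let $V_i$ consist of the candidates in $[l_i,r_i]$ and apply Lem.~\ref{lem:dp}.

If $k=1$, Lem.~\ref{lem:vertex} leaves $l_i$, $r_i$ and the zeros of the non-constant pre-activations. If $C=1$, there is no positive channel, and it leaves only $l_i$ and $r_i$. If $k=C=2$, there is at most one link $\lambda$. By Lem.~\ref{lem:seeds}, it suffices to take the seeds $s$ and, if $\lambda$ exists, the iterates $\lambda^m(s)$ with $|m|<n$. These have polynomial size.

In all other cases we have $k\ge2$ and $C\ge3$, or $k\ge3$ and $C\ge2$. Extend $h_{2,3}$ or $h_{3,2}$, respectively, by channels with output weight zero and by trailing arguments with weight zero. Append to each instance one letter $0$ for every added argument. This changes neither the number of windows nor the values of the filter on them. So NP-hardness follows from Thm.~\ref{thm:23} or Thm.~\ref{thm:32}. \qed
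\end{proof}

The pairs with $C(k+2)\le9$ are all among the tractable ones, and $h_{3,2}$ has ten parameters.

\begin{corollary}
Unless P${}={}$NP, the least number of parameters of a filter $h$ for which reachability in $N_h$ under simple specifications is NP-hard is ten.
\end{corollary}

\subsection{Restricted Parameters and Restricted Precision}

For general NN, parameters from $\{-c,0,c\}$ suffice for NP-hardness, whatever the rational $c>0$ is \cite{SL21}. For kernel size two the values do matter. The biases of $h_{2,3}$ and the imbalance between its weights $2$ and $3$ cannot be traded for any constant number of further channels.

\begin{theorem}
\label{thm:params}
For every fixed $C$, the problem $\conv(2,C)$ is in P when restricted to either of the following classes of filters:
\begin{enumerate}
\item filters whose biases are all zero,
\item filters with $|w_{j1}|=|w_{j2}|$ for every channel $j$ that has two non-zero weights.
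\end{enumerate}
\end{theorem}
\begin{proof}
In the first case the links have the form $u\mapsto\gamma_ju$. By Lem.~\ref{lem:seeds}, some minimiser has all coordinates of the form $s\prod_j\gamma_j^{m_j}$, with a seed $s$ and integers $|m_j|<n$. In the second case the links have the form $u\mapsto\pm u+\gamma_j$, and the coordinates have the form $\pm s+\sum_jm_j\gamma_j$ with $|m_j|<n$. Either way each seed yields at most $2(2n)^C$ candidates, all of polynomial size. Now apply Lem.~\ref{lem:dp} as before. \qed
\end{proof}

The first case is related to the sampling technique of Bodirsky, Mamino and Viola for piecewise linear homogeneous cost functions \cite{BMV18}. Lastly, we determine how much precision the lower bounds need. Part~1 below is the usual discretisation argument for problems of bounded treewidth, cf.\ \cite{BM18}.

\begin{proposition}
\label{prop:precision}
Fix a filter $h$. For $\boldsymbol{z}\in\Sigma^n$, let $\mu(\boldsymbol{z})$ be the minimum of $N_h$ on the ball of radius $1$ around $\boldsymbol{z}$.
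\begin{enumerate}
\item The number $\mu(\boldsymbol{z})$ can be computed up to an additive error $\epsilon>0$ in time polynomial in $n$ and $1/\epsilon$.
\item If $h\in\{h_{2,3},h_{3,2}\}$, $\theta\in\Int$ and $\mu(\boldsymbol{z})>\theta$, then $\mu(\boldsymbol{z})\ge\theta+5^{-n}/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
With respect to the maximum norm, $N_h$ is Lipschitz with constant $L=1+\sum_{j,t}|v_jw_{jt}|$. For the first part, let $M=\lceil L/\epsilon\rceil$ and apply Lem.~\ref{lem:dp} to the sets $V_i=\{z_i+m/M\mid m\in\Int,\ |m|\le M\}$.

For the second part, note that the system in Lem.~\ref{lem:vertex} is integral, and that the rows of its coefficient matrix have Euclidean norm less than $5$. By Cramer's rule and Hadamard's inequality, the coordinates of its solution have a common denominator of at most $5^n$. Since $h$ has integer parameters, $\mu(\boldsymbol{z})$ is a fraction with denominator at most $n5^n$. \qed
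\end{proof}

So the lower bounds do not depend on hitting the threshold exactly. They also hold for the open condition $N_h(\boldsymbol{x})<\theta+5^{-n}/n$. They disappear, however, if an inverse polynomial error in the output is tolerated.

\section{Conclusion}
\label{sec:conclusion}

We classified reachability under simple specifications for networks with a single one-dimensional convolutional ReLU layer and global averaging, for every fixed kernel size and number of channels. In each hard case one fixed filter suffices, and the instance is only a word over a fixed alphabet. Thus NP-hardness of exact verification needs neither depth, nor irregular wiring, nor parameters that depend on the instance. Bounding the depth, the fan-in of the ReLU nodes, the pathwidth and the set of parameters simultaneously does not give a polynomial algorithm, unless P${}={}$NP.

Our classification is by shape, and we do not have one for individual filters. For kernel size two, the algorithms based on Lem.~\ref{lem:seeds} work because the links have only polynomially many compositions of each length, while the reduction uses that $f$ and $g$ have exponentially many. The latter alone does not imply hardness, since filters with only positive channels are tractable. Another open case is an input specification that gives the same interval to all positions, so that the length of the input is all that varies.

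\end{document}
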